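\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Rs}{\mathcal{R}}

\begin{document}

\title{The Optimal Time for Quantized Consensus under Metropolis Rates on Time-Varying Networks is $n^{3/2}$ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantized consensus on $n$ nodes with inputs in a fixed range. The network is always connected, has degrees at most $\Delta$, and follows a sequence chosen in advance; its edges are activated by Poisson processes. We prove that under Metropolis rates, with high probability, every node hears from every other within time $O(n\sqrt{\Delta}\log^3 n)$. For nodes that know $n$, $\Delta$ and the current time, this gives a randomized protocol with long messages whose expected convergence time obeys the same bound. Agreement on a rounding of the average needs only constant-size messages and two more logarithmic factors. Conversely, suppose that the rate of an edge depends only on the current unlabeled graph within a bounded distance, and that the total rate at each node is at most one. Then, for $\Delta\ge12$ and large $n$, every protocol needs worst-case expected time $\Omega(n\sqrt{\Delta}/\log(2n/\Delta))$, whatever its memory and message size. For unrestricted degrees the optimal time is thus $n^{3/2}$, and Metropolis rates are optimal among such rules, both up to logarithmic factors.
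\end{abstract}

\section{Introduction}

In the quantized consensus problem of Kashyap, Ba\c{s}ar and Srikant \cite{KBS}, agents holding integers must approximate their average by integers, using only pairwise exchanges. The problem models information fusion and load balancing with digital communication. A basic question is how long it must take when the network keeps changing and no agent can take part in more than a constant number of exchanges per unit time.

Polynomial bounds for time-varying networks were obtained in \cite{ZM,EB}. Ba\c{s}ar, Etesami and Olshevsky \cite{BEO} then activated each edge at its Metropolis rate, the reciprocal of the larger degree of its endpoints, and proved an expected convergence time of $O(n^2\log^2 n)$. Later work gave tight $O(n^2)$ hitting and coalescing times for lazy Metropolis walks on dynamic graphs \cite{SS}. We know of no published subquadratic bound in this model. On a fixed graph, real-valued consensus is possible in linear time \cite{Ols}, and \cite{BEO} asked for a quantized counterpart. The question is just as natural for the time-varying networks that were the subject of that paper. Quadratic lower bounds are known for restricted classes of updates \cite{OT,DFGN}, but they do not apply to general protocols.

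Every protocol is limited by the time that information needs to cross the network. For Metropolis rates and degrees at most $\Delta$, each cut has rate at least $1/\Delta$, so this time is $O(n\Delta)$. The same reasoning gives the $O(n^2)$ bound of Pourmiri and Mans \cite{PM} for push--pull gossip on connected dynamic networks. Bounds in terms of conductance appear in \cite{GSS,PM}, and the cost of limiting the load of a node in a fixed graph is studied in \cite{DKM}.

We show here that the correct answer is $n\sqrt\Delta$, up to logarithmic factors, when the graph sequence is fixed in advance as in \cite{BEO}. The lower bound (Theorem~\ref{thm:lower}) holds for all protocols and all rate rules that are local and have unit load. It rules out linear time in this model. The matching bound on the spreading time under Metropolis rates (Theorem~\ref{thm:spread}) is our main technical result. From it we derive near-optimal consensus protocols (Theorem~\ref{thm:consensus}). Unlike the protocol of \cite{BEO}, they use a common clock, knowledge of $n$ and $\Delta$, and memory that grows with $n$. For unrestricted degrees, and ignoring logarithmic factors in the time, they agree on a rounded average in time $n^{3/2}$ with constant-size messages. They also reproduce the exact sum, in time $n^{3/2}$ with $O(\sqrt n\log n)$ bits per node, or in time $n^{7/4}$ with $O(\log n)$ bits.

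The exponent has a simple explanation. Let two nodes of degree about $n$ be joined through a third node, which is replaced every $\tau$ time units. One such node relays a message with probability about $(\tau/n)^2$, and there are about $n$ nodes to spend. The barrier therefore holds for time $n\tau$ as long as $\tau$ is small compared with $\sqrt n$. Most of our work goes into proving that no graph sequence does substantially better.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:spread} bounds the spreading time, Section~\ref{sec:cons} gives the protocols, and Section~\ref{sec:concl} lists what remains open.

\textbf{Notation}: We write $\deg_t(v)$ for the degree of $v$ at time $t$, $\log$ for the binary logarithm, and $\Lambda=\lceil\log n\rceil$. For a set $U$ of times, $|U|$ is its total length.

\section{Problem Formulation}\label{sec:model}

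Let $V$ be a set of $n\ge3$ nodes. Let $\G(t)=\G(\lfloor t\rfloor)$, $t\ge0$, be a deterministic sequence of connected undirected graphs on $V$ with degrees at most $\Delta$, where $2\le\Delta\le n-1$. Each edge $\{u,v\}$ of $\G(t)$ has arrivals according to an independent Poisson process of rate $\lambda_{uv}(t)$. The \emph{Metropolis rates} are
\[
\lambda_{uv}(t)=\frac1{\max\{\deg_t(u),\deg_t(v)\}}\ge\frac1\Delta .
\]

\begin{definition}
The \emph{$r$-neighborhood} of an edge is the subgraph induced by the nodes within distance $r$ of one of its endpoints, with the edge marked. A rate rule is \emph{$r$-local} if the rate of an edge is a function of $n$, $\Delta$, $t$ and the isomorphism type of its $r$-neighborhood in $\G(t)$. It has \emph{unit load} if $\sum_v\lambda_{uv}(t)\le1$ for all $u$ and $t$.
\end{definition}

The Metropolis rule is $1$-local and has unit load.

\subsection{Protocols and convergence time}

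Node $v$ has an input $x_v(0)\in\{0,\dots,K\}$, where $K\ge2$ is a fixed integer on which constants may depend. In a \emph{protocol}, each node keeps a state and displays an integer $x_v(t)$. It may use random bits and read the current time. It communicates only when an incident edge has an arrival, at which point the two endpoints exchange messages. The rates do not depend on the states. Memory bounds do not count the clock.

With $\bar x$ denoting the average input, define
\begin{align*}
\Rs&=\{x: x_v\in\{\lfloor\bar x\rfloor,\lceil\bar x\rceil\}\text{ for all }v\},\\
\Cs&=\Big\{x\in\Rs:\sum\nolimits_v x_v=n\bar x\Big\}.
\end{align*}
Thus $\Cs$ is the consensus set of \cite{KBS,BEO}, and $\Rs$ drops the constraint on the sum. The \emph{convergence time} to either set is the infimum of those $T$ for which $x(t)$ lies in the set for all $t\ge T$.

\begin{definition}
For $s\le t$, write $(u,s)\to(v,t)$ if there are $j\ge0$, nodes $u=u_0,\dots,u_j=v$ and times $s<t_1<\dots<t_j\le t$ such that $\{u_{i-1},u_i\}$ has an arrival at $t_i$ for each $i$. A rumor started at $(u,s)$ has \emph{informed} $v$ at time $t$ if $(u,s)\to(v,t)$.
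\end{definition}

This relation is transitive. Given the arrivals and the random bits, $x_v(t)$ depends only on the inputs of the nodes $u$ with $(u,0)\to(v,t)$.

\begin{remark}\label{rem:static}
A node is adjacent to at most three nodes of a shortest path, so the degrees along such a path sum to at most $3n$ (see \cite{FPRU,NOSY}). Under Metropolis rates, the sum of $1/\lambda_e$ over its edges is therefore at most $6n$. On a fixed graph, one node thus informs another in expected time at most $6n$. The factor $\sqrt\Delta$ below is due entirely to the changes in the graph.
\end{remark}

\section{Lower Bound for Local Rate Rules}\label{sec:lower}

Our construction keeps moving nodes that may have been informed to the informed side, and puts logarithmically many barriers in series. Both devices appear in the lower bound of Augustine et al.\ \cite{AALPR} for token dissemination, where the delay comes from competing tokens.

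\begin{theorem}\label{thm:lower}
For every $r\ge1$ there is $c_r>0$ with the following property. If $n\ge40(r+1)$ and $12\le\Delta\le n-1$, there is a sequence of trees with degrees at most $\Delta$ on which every protocol, under every $r$-local rule with unit load, has expected convergence time to $\Rs$ at least
\[
c_r\,\frac{n\sqrt\Delta}{\log(2n/\Delta)}
\]
for some input. The same bound holds for $\Cs$.
\end{theorem}

\begin{proof}
Put $\rho=r+1$ and
\begin{gather*}
m=\min\Big\{\Big\lfloor\frac\Delta3\Big\rfloor,\Big\lfloor\frac n{10\rho}\Big\rfloor\Big\},\qquad
Q=\Big\lfloor\frac n{10m\rho}\Big\rfloor,\\
J=1+\lceil\log_4Q\rceil,\qquad \tau=\lfloor\sqrt m/2\rfloor .
\end{gather*}
Then $m\ge4$, $\tau\ge1$ and $1\le J\le Q$.

\emph{The trees.} A \emph{leg} is a path on $\rho$ nodes, with a left and a right end. Take hubs $a_0,\dots,a_Q$, and attach $m$ permanent legs to each hub by one end. For $1\le j\le Q$, \emph{link} $j$ consists of $m$ further legs. When the link is in \emph{position} $i\in\{1,\dots,m\}$, the left ends of its legs $1,\dots,i$ are joined to $a_{j-1}$, and the right ends of its legs $i,\dots,m$ are joined to $a_j$. Only leg $i$, the \emph{bridge}, is joined to both hubs; call these two edges its \emph{end edges}. So far we have used
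\[
(Q+1)(1+m\rho)+Qm\rho\le5Qm\rho\le n/2
\]
nodes. The other nodes form a path, the \emph{tail}, attached to $a_0$ by one end. For every choice of positions we get a tree with degrees at most $3m\le\Delta$.

The $r$-neighborhood of an end edge contains the whole bridge but not the other hub. It is therefore isomorphic to the $r$-neighborhood of each of the $m$ edges joining the same hub to its permanent legs. By locality and unit load, every end edge has rate at most $1/m$.

\emph{The sequence.} There are $\lfloor Q/J\rfloor$ stages, each made of $m$ periods of length $\tau$. In period $i$ of stage $s$, the links $(s-1)J+1,\dots,sJ$ are in position $i$. Links of smaller index are in position $m$, and those of larger index are in position $1$. After time $T=\lfloor Q/J\rfloor m\tau$ the tree stays fixed.

A link \emph{leaks} if, in some period of its stage, both end edges of its bridge have arrivals. This has probability at most $m(\tau/m)^2\le1/4$, independently for different links. With probability at least $1-Q4^{-J}\ge3/4$, every stage thus has a link that does not leak. Assume this event, and start a rumor at all tail nodes at time $0$.

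For link $j$ in position $i$, let $B(j,i)$ be the node set of the component of $a_j$ once the bridge is deleted. Let $B^+(j,i)$ be this set together with the bridge. Neither set depends on the positions of the other links. Suppose that link $j$ does not leak and that $B^+(j,i)$ is uninformed when period $i$ of its stage begins. Then $B(j,i)$ is uninformed when the period ends. Moreover,
\[
B^+(j,i+1)=B(j,i),\quad B^+(j',1)\subseteq B(j,m)\ \ (j'>j).
\]
Following one non-leaking link in each stage, we find by induction that $a_Q$ is uninformed at time $T$.

\emph{The inputs.} Run the protocol twice with the same arrivals and random bits. In the first run all inputs are $0$. In the second, tail nodes have input $2$ and the others $0$, so $\bar x\ge1$. Membership in $\Rs$ requires $x_{a_Q}=0$ in the first run and $x_{a_Q}\ge1$ in the second. On the event above, $x_{a_Q}(T)$ is the same in both runs, so one of them has convergence time at least $T$. Hence one of the two inputs has expected convergence time at least $3T/8$.

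Finally, $\lfloor z\rfloor\ge z/2$ for $z\ge1$ gives $T\ge n\sqrt m/(160\rho J)$ and $m\ge\Delta/(20\rho)$. It follows that $Q\le2n/\Delta$ and $J\le3\log(2n/\Delta)$. This proves the bound for $\Rs$, and $\Cs\subseteq\Rs$.
\end{proof}

\section{Spreading Time over Dynamic Networks}\label{sec:spread}

From now on the rates are Metropolis. We will show that a rumor escapes, with constant probability, from any deterministic growing set of nodes. A path leaving the set begins with one possibly slow edge and continues along fast edges, until a second slow edge takes it to a node of large degree. Lemma~\ref{lem:match} handles the fast edges. Lemma~\ref{lem:star} shows that rare successes at nodes of large degree are amplified by their neighbors. We then choose the deterministic set so that the actual rumor keeps up with it.

\subsection{Conventions}

In this section the graph may switch at arbitrary deterministic times, finitely many in each bounded interval. A \emph{time set} is a finite union of bounded intervals $[a,b)$. Nodes, paths and sets indexed by time are deterministic and piecewise constant. We ignore the null event that an arrival occurs at a prescribed time. We use throughout that the arrivals in disjoint sets of edge--time pairs are independent.

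To \emph{cut} a time set into pieces of length $\ell$ is to partition it, in chronological order, into time sets of length $\ell$, called \emph{blocks}, and possibly one last shorter piece. The predecessor and successor of a piece are its neighbors in this order. We write $\beta^-$ and $\beta^+$ for the infimum and supremum of the times in a block $\beta$.

\subsection{Fast Paths and Large Stars}

Let $U$ be a time set. For $t\in U$, let $P_t$ be a path in $\G(t)$ from $v_t$ to $w_t$, possibly a single node. Put $\ell=|U|/(12n)$. For each node $v$, cut $\{t\in U:v_t=v\}$ into pieces of length $\ell$; the resulting blocks are the \emph{entry blocks} owned by $v$. Define the \emph{exit blocks} owned by $w$ in the same way from $\{t\in U:w_t=w\}$. An entry block $\alpha$ owned by $v$ is \emph{linked} to an exit block $\beta$ owned by $w$ if $(v,\alpha^+)\to(w,\beta^-)$ using only \emph{path arrivals}, that is, arrivals at times $t\in U$ on edges of $P_t$.

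\begin{lemma}\label{lem:match}
Suppose that all edges of the paths $P_t$ have rate at least $\nu$, and that $\nu|U|\ge72n$. With probability at least $1/2$, the bipartite graph of linked blocks has a matching of size $3n$.
\end{lemma}

\begin{proof}
If there is no such matching, K\H{o}nig's theorem gives a vertex cover $Z$ with fewer than $3n$ blocks. There are at most $24n$ blocks, and so at most $2^{24n}$ candidates for $Z$. Fix one.

Call $t\in U$ \emph{good} if its entry piece has a predecessor outside $Z$, and its exit piece has a successor which is a block outside $Z$. At most $n$ entry pieces have no predecessor. At most $2n$ exit pieces are not followed by a block. Each member of $Z$ excludes at most one more piece. The good times therefore have length at least $|U|-6n\ell=|U|/2$.

Start a rumor at $(v,\alpha^+)$ for every entry block $\alpha\notin Z$, where $v$ owns $\alpha$, and spread it by path arrivals. Suppose that $Z$ is a cover and $t$ is good. Then $v_t$ is informed at time $t$. The node $w_t$ is not, since otherwise two blocks outside $Z$ would be linked. So some edge of $P_t$ joins an informed node to an uninformed one.

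Let $N(t)\le n$ count the arrivals up to time $t$ that inform a new node, and let $\kappa(t)$ be the intensity of this counting process. The process
\[
2^{-N(t)}\exp\Big(\frac12\int_0^t\kappa(s)\,ds\Big)
\]
is a martingale of mean one, since it is bounded on bounded intervals and its drift cancels its expected jumps. If $Z$ is a cover, its final value is at least $2^{-n}e^{\nu|U|/4}\ge2^{-n}e^{18n}$. By Markov's inequality and a union bound, a cover of size less than $3n$ exists with probability at most $2^{25n}e^{-18n}\le1/2$.
\end{proof}

The stars in the next lemma may be unrelated at different times. The proof uses only the fact that, with $n$ nodes available, centers and leaves must be reused.

\begin{lemma}\label{lem:star}
Let $U$ be a time set. For $t\in U$, let $h_t$ be a node and $N_t$ a set of exactly $d\ge1$ of its neighbors, joined to it by edges of rate at least $\mu$. Call the arrivals on these edges \emph{star arrivals}, and put
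\[
X_t=\{s\in U:(h_s,s)\to(h_t,t)\text{ by star arrivals}\}.
\]
Suppose that $\mu d|U|\ge256\,n\Lambda^2$. If $t$ is uniform on $U$ and independent of the arrivals, then
\[
\PP\Big(|X_t|\ge\frac{d\,|U|}{2^{12}\,n\Lambda}\Big)\ge\frac12 .
\]
\end{lemma}

\begin{proof}
Put $\ell=|U|/(16n\Lambda)$. Give the set
\[
\Gamma=\{(s,z):s\in U,\ z\in N_s\}
\]
the product of length and counting measure. By thinning, the star arrivals contain two independent Poisson processes $\Pi_{\rm c}$ and $\Pi_{\rm l}$ on $\Gamma$, each of intensity $\mu/2$.

\emph{Two partitions.} For each node $h$, cut $\{s\in U:h_s=h\}$ into pieces of length $\ell$. Identify such a piece $A$ with $\{(s,z)\in\Gamma:s\in A\}$, and call it a \emph{center piece} owned by $h$. For each node $z$, cut $\{s\in U:z\in N_s\}$ into pieces of length $d\ell$. Identify such a piece $A$ with $A\times\{z\}$, and call it a \emph{leaf piece} owned by $z$. The pieces of each type partition $\Gamma$, and all blocks have measure $d\ell$. A center piece and a leaf piece intersect in measure at most $\ell$.

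\emph{A Markov chain on blocks.} From a block $\beta$, choose a uniform point $\gamma\in\beta$, find the piece of the other type containing $\gamma$, and move to its predecessor $\beta'$. If there is no predecessor, move to an absorbing state $\dagger$. The chain starts at the predecessor of the center piece containing the time $t$, or at $\dagger$ if there is none. It has three properties.

(a) Each transition to a given block has probability at most $\ell/(d\ell)=1/d$.

(b) The chain enters $\dagger$ with probability at most $1/(16\Lambda)$ initially, and also at each step. To see this, put $\varepsilon=\ell/|U|$. The initial law gives each block mass at most $\varepsilon$, and gives $\dagger$ mass at most $n\varepsilon=1/(16\Lambda)$. Suppose that at some step every block has mass at most $\varepsilon$. Only blocks of one type carry mass, and they are disjoint, so $\gamma$ has density at most $\varepsilon/(d\ell)$ on $\Gamma$. It then falls in any given piece with probability at most $\varepsilon$. Thus every block again has mass at most $\varepsilon$. As there are at most $n$ first pieces of each type, $\dagger$ gains mass at most $n\varepsilon$.

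(c) If $\gamma$ is an arrival and $o(\cdot)$ denotes the owner, then $(o(\beta'),\beta'^+)\to(o(\beta),\beta^+)$. Indeed, $\gamma$ lies on the edge between the two owners, at a time between $\beta'^+$ and $\beta^+$.

\emph{Branching.} Let $J$ be the largest even integer with $2^J\le\max\{1,d/32\}$. Then $2^J\ge d/128$ and $J+1\le\Lambda$. For a center block $\beta$, represent the points of $\Pi_{\rm c}$ in $\beta$ as the first $k_\beta$ terms of a sequence $\gamma_{\beta,1},\gamma_{\beta,2},\dots$ of uniform points of $\beta$. Do the same for leaf blocks with $\Pi_{\rm l}$. All these variables can be taken independent, with $k_\beta$ Poisson of mean $\eta=\mu d\ell/2\ge8\Lambda$. Hence
\[
\PP(k_\beta<2)=(1+\eta)e^{-\eta}\le2e^{-\eta/2}\le\frac1{16\Lambda}.
\]

Label the vertices of a complete binary tree of depth $J$ in breadth-first order. The root gets the initial state of the chain, and each child gets a label by one transition from its parent's label. If the parent is the first vertex labeled $\beta$, its two transitions use $\gamma_{\beta,1}$ and $\gamma_{\beta,2}$. Otherwise they use fresh independent points. No point is used twice, so each transition has the law of the chain, conditionally on all earlier labels. The labels are also independent of the counts $k_\beta$.

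Call a vertex of depth $J$ \emph{sound} if, on the path from the root to it, no label is $\dagger$, no label repeats that of an earlier vertex of the tree, and every label $\beta$ before the last has $k_\beta\ge2$. Fewer than $2^{j+1}$ vertices precede a vertex of depth $j$. By (a) and (b), a given vertex of depth $J$ is unsound with probability at most
\[
\frac{J+1}{16\Lambda}+\sum_{j=1}^J\frac{2^{j+1}}d+\frac J{16\Lambda}
\le\frac1{16}+\frac18+\frac1{16}=\frac14 .
\]
By Markov's inequality, with probability at least $1/2$ there are at least $2^{J-1}$ sound vertices.

Their labels are distinct center blocks, because $J$ is even, and so they occupy disjoint sets of times. All points used on the way to a sound vertex are arrivals. By (c), all times in its label belong to $X_t$. Therefore $|X_t|\ge2^{J-1}\ell\ge d\ell/256$, as claimed.
\end{proof}

\subsection{Escape from a Deterministic Set}

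Set
\begin{equation}\label{eq:param}
\theta=2^8\Lambda\sqrt\Delta,\qquad T_0=216\,n\theta\Lambda .
\end{equation}

\begin{proposition}\label{prop:escape}
Let $(H_t)_{0\le t\le T_0}$ be a deterministic, nondecreasing, right-continuous family of nonempty proper subsets of $V$. Let $p_w(t)$ be the probability that $(u,s)\to(w,t)$ for some $s\le t$ and $u\in H_s$. Then $p_w(t)\ge1/32$ for some $t\le T_0$ and some $w\notin H_t$.
\end{proposition}

\begin{proof}
Fix $y\notin H_{T_0}$. For each $t<T_0$ choose a simple path $u_t,v_t,\dots,y$ in $\G(t)$ whose only node in $H_t$ is $u_t$; possibly $v_t=y$. Call $\{u_t,v_t\}$ the \emph{entry edge}. Its rate is at least $1/\Delta$. Call a node \emph{heavy} at time $t$ if its degree exceeds $\theta$. An edge with no heavy endpoint has rate at least $1/\theta$. One of the following three cases holds on a time set of length at least $T_0/3=72n\theta\Lambda$.

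\emph{Case 1: $v_t$ is heavy.} Let $U$ be the set of these times. Take $h_t=v_t$, and let $N_t$ consist of $d=\lceil\theta/2\rceil$ neighbors of $v_t$ other than $u_t$. With $\mu=1/\Delta$ we have $\mu d|U|\ge2^{16}n\Lambda^3$, so Lemma~\ref{lem:star} applies. For uniform $t\in U$, with probability at least $1/2$,
\[
\frac{|X_t|}\Delta\ge\frac{\mu d|U|}{2^{12}n\Lambda}\ge1 .
\]
Arrivals on entry edges are independent of the star arrivals. With conditional probability at least $1-e^{-1}$, one of them occurs at a time in $X_t$, and then $h_t$ is reached by time $t$. The average of $p_{h_t}(t)$ over $U$ is thus at least $1/4$, and $h_t\notin H_t$.

\emph{Case 2: no node from $v_t$ to $y$ is heavy.} Let $U$ be the set of these times. Apply Lemma~\ref{lem:match} to the paths from $v_t$ to $y$, with $\nu=1/\theta$. With probability at least $1/2$, entry blocks of total length $|U|/4\ge\Delta$ are linked to exit blocks, all owned by $y$. With conditional probability at least $1-e^{-1}$, an entry edge has an arrival during one of these entry blocks. Hence $p_y(T_0)\ge1/4$.

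\emph{Case 3: $v_t$ is not heavy, but a later node is.} Let $h_t$ be the first heavy node after $v_t$, let $w_t$ be the node before it, and let $P_t$ be the part of the path from $v_t$ to $w_t$. Group the times by $\lfloor\log\deg_t(h_t)\rfloor$. There are at most $\Lambda$ groups, so we find an integer $d$ and a time set $U$ with
\[
|U|\ge72n\theta,\qquad 2d\le\deg_t(h_t)<4d\quad(t\in U).
\]
Note that $4d>\theta$ and $\Delta>\theta$. The \emph{exit edge} $\{w_t,h_t\}$ has rate at least $1/(4d)$. Let $N_t$ consist of $d$ neighbors of $h_t$ other than $w_t$. At each $t\in U$, the entry edge, the edges of $P_t$, the exit edge and the star edges are all distinct. The four families of arrivals are therefore independent.

Let $t$ be uniform on $U$. First reveal the path arrivals. By Lemma~\ref{lem:match} with $\nu=1/\theta$, with probability at least $1/2$ there is a matching of $3n$ linked pairs $(\alpha,\beta)$, whose blocks have length $\ell=|U|/(12n)\ge\theta$. Choose such a matching as a function of the path arrivals, and let $U'$ be the union of its exit blocks. Then $|U'|=3n\ell=|U|/4$. So $t\in U'$ with conditional probability $1/4$, and in that case $t$ is uniform on $U'$.

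Next reveal the star arrivals. We have
\[
\frac{d|U'|}\Delta\ge\frac{3n\theta^2}{4\Delta}\ge256\,n\Lambda^2 .
\]
Lemma~\ref{lem:star}, applied to $U'$ with $\mu=1/\Delta$, gives with conditional probability at least $1/2$ a set $X_t\subseteq U'$ such that
\begin{equation}\label{eq:X}
|X_t|\ge\frac{3d\ell}{2^{12}\Lambda}.
\end{equation}

Finally reveal the entry and exit arrivals. A matched pair $(\alpha,\beta)$ \emph{succeeds} if an entry edge has an arrival during $\alpha$, and an exit edge has an arrival at some time $s\in X_t\cap\beta$. In that event $h_t$ is reached by time $t$. Indeed, the rumor passes to the owner of $\alpha$, then to the owner of $\beta$ by time $\beta^-$, then to $h_s$ at time $s$, and then to $h_t$.

Distinct pairs succeed independently, because they form a matching. Put $\xi_\beta=|X_t\cap\beta|\le\ell$. Since $1-e^{-a}\ge\min\{a,1\}/2$, the pair $(\alpha,\beta)$ succeeds with probability at least
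\[
(1-e^{-\ell/\Delta})(1-e^{-\xi_\beta/(4d)})
\ge\frac\theta{2\Delta}\cdot\frac{\xi_\beta}{2\max\{4d,\ell\}} .
\]
By \eqref{eq:X} and \eqref{eq:param}, these probabilities sum to at least
\[
\frac{3\theta\min\{4d,\ell\}}{2^{16}\Lambda\Delta}
\ge\frac{3\theta^2}{2^{16}\Lambda\Delta}=3\Lambda .
\]
So some pair succeeds with conditional probability at least $1/2$. Altogether, the average of $p_{h_t}(t)$ over $U$ is at least $\frac12\cdot\frac14\cdot\frac12\cdot\frac12=\frac1{32}$, and $h_t\notin H_t$.
\end{proof}

\subsection{The Spreading Time}

To pass from escape to complete spreading, we split the arrivals into independent copies, as in the sprinkling method of percolation theory.

\begin{theorem}\label{thm:spread}
For every $c>0$ there is $C$ such that the following holds under Metropolis rates, for every deterministic sequence of connected graphs with degrees at most $\Delta$ and every $s\ge0$. With probability at least $1-n^{-c}$,
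\[
(u,s)\to(v,\,s+Cn\sqrt\Delta\log^3n)\quad\text{for all }u,v\in V .
\]
\end{theorem}

\begin{proof}
Shift time so that $s=0$, and let $M=\lceil64(c+2)\ln n\rceil$. Color the arrivals independently and uniformly with $M$ colors. The color classes are independent processes with rates $\lambda_{uv}(t)/M$. Dividing time by $M$ turns one class into the Metropolis process of the graphs $\G(Mt)$. Proposition~\ref{prop:escape} thus applies to one class on the interval $[0,MT_0]$.

Fix $u$. We \emph{admit} nodes one at a time, at deterministic times, beginning with $u$ at time $t_u=0$. For a node $w$ not yet admitted, let $q_w(t)$ be the probability that $(z,t_z)\to(w,t)$ for some admitted $z$, using only arrivals of the first color. This function is nondecreasing and vanishes at $0$. It is continuous, because there is almost surely no arrival at any given time. Take the first $t\le MT_0$ at which some such $w$ has $q_w(t)=1/64$. Admit one such $w$ with $t_w=t$, recompute the functions, and repeat. Stop when there is no such time or all nodes are admitted.

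Admitting $w$ does not change $q_{w'}(t)$ for $w'\ne w$ and $t\le t_w$. So the admission times are nondecreasing. For the same reason, the family $H_t=\{z:t_z\le t\}$ satisfies $p_w(t)\le1/64$ whenever $w\notin H_t$, where $p$ is computed for one color. If some node were never admitted, this would contradict Proposition~\ref{prop:escape}. Hence all nodes are admitted by time $MT_0$.

Now let $w\ne u$. Each color, independently and with probability $1/64$, gives $(z,t_z)\to(w,t_w)$ for some $z$ admitted before $w$. All colors fail with probability at most $e^{-M/64}\le n^{-c-2}$. If this happens for no $w$, induction on the order of admission gives $(u,0)\to(w,t_w)$ for every $w$. A union bound over $u$ and $w$ completes the proof, since $MT_0=O(n\sqrt\Delta\log^3n)$.
\end{proof}

\section{Convergence Time of Quantized Consensus}\label{sec:cons}

A \emph{phase} is an interval whose length is the bound of Theorem~\ref{thm:spread} with $c=10$. A \emph{label} is a string of $6\Lambda$ random bits. The labels of the $n$ nodes are distinct with probability at least $1-n^{-4}$.

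\subsection{Two Auxiliary Results}

Under the rule of \cite{KBS}, an arrival between unequal values moves one unit from the larger to the smaller. This rule never leaves $\Cs$. The main theorem of \cite{BEO} states that, under Metropolis rates and for a fixed input range, it reaches $\Cs$ in expected time $O(n^2\log^2n)$, uniformly over inputs and connected graph sequences. We use it as a backup.

\begin{lemma}\label{lem:backup}
Let $\mathcal S$ be $\Cs$ or $\Rs$. Suppose that a protocol produces, at a known time $T\ge1$, a vector that lies in $\mathcal S$ with probability $1-O(n^{-3})$. With $O(1)$ more bits of memory and per message, one obtains expected convergence time $O(T)$ to $\mathcal S$.
\end{lemma}

\begin{proof}
Run the rule of \cite{KBS} on a separate copy of the inputs, and let $\sigma$ be the time at which it reaches $\Cs$. Display the vector of the given protocol during $[T,T+n^3)$, and the copy at all other times. The convergence time is at most
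\[
T+n^3\mathbf 1_{\{\text{the protocol fails}\}}+\sigma\mathbf 1_{\{\sigma>n^3\}} .
\]
The second term has expectation $O(1)$. Applying \cite{BEO} and Markov's inequality on consecutive intervals gives $\PP(\sigma>jA)\le2^{-j}$ for all $j$, with an integer $A=O(n^2\log^2n)$. So the third term also has expectation $O(1)$.
\end{proof}

The next proof, like those of \cite{BEO,SS}, controls a killed walk by a spectral bound that holds at every time.

\begin{lemma}\label{lem:sum}
Let $1\le b\le\lceil\sqrt n\rceil$ be an integer, and let each node know $n$ and hold an integer in $\{0,\dots,K\}$. With $O(b\log n)$ bits of memory and per message, all nodes can learn the sum by a known time $O(n^{7/4}b^{-1/2}\log^4n)$, with probability $1-O(n^{-4})$.
\end{lemma}

\begin{proof}
Put $m=\lceil n^{3/4}b^{-1/2}\rceil\le n$ and $T_1=\lceil252\,mn\ln n\rceil$. Each node becomes a \emph{sink} independently with probability $\min\{1,10\ln n/m\}$. For the first $T_1$ time units, an arrival between two non-sinks swaps their numbers. An arrival between a sink and a non-sink transfers the number of the non-sink to the sink, which adds it to its own. Each original summand thus performs a Metropolis walk until it meets a sink.

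For each graph in this interval, fix a breadth-first spanning tree. Cover its nodes by edge-disjoint subtrees, each with between $m$ and $3m$ nodes, as follows. While more than $3m$ nodes remain, take a deepest node $v$ whose subtree has more than $m$ nodes. Collect subtrees of children of $v$ until they contain at least $m$ nodes, and hence fewer than $2m$. Output them together with $v$, and delete them but not $v$. At the end, output what remains.

A given subtree contains no sink with probability at most $n^{-10}$. There are at most $n(T_1+1)$ subtrees in all, so with probability $1-O(n^{-5})$ each contains a sink. By Chernoff's bound we may also assume that there are at most $k=60n\ln n/m$ sinks. Condition on such a set of sinks.

Let $f:V\to\mathbb R$ vanish on the sinks, and put
\[
\mathcal D_t(f)=\sum_{\{u,v\}}\lambda_{uv}(t)\,(f(u)-f(v))^2 .
\]
A path in a breadth-first tree lies in the union of two shortest paths. By Remark~\ref{rem:static}, the sum of $1/\lambda_e$ along it is at most $12n$. Join each node $v$ to a sink inside its subtree. By the Cauchy--Schwarz inequality, $f(v)^2$ is at most $12n$ times the contribution of that subtree to $\mathcal D_t(f)$. Summing over nodes gives $\|f\|_2^2\le36mn\,\mathcal D_t(f)$.

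Let $f_t(v)$ be the probability that a given summand is at $v$ at time $t$ and has not met a sink. Then
\[
\frac{d}{dt}\|f_t\|_2^2=-2\mathcal D_t(f_t)\le-\frac{\|f_t\|_2^2}{18mn},
\]
so $\|f_{T_1}\|_1\le\sqrt n\,n^{-7}$. With probability at least $1-n^{-5}$, all summands are held by sinks at time $T_1$.

Each sink now draws a label and forms the pair of its label and its total. Run $\lceil k/b\rceil$ phases, with $\Delta=n-1$. At the start of a phase, only the sinks not yet counted hold pairs, namely their own. At each arrival the endpoints merge their lists and keep the $b$ pairs with the smallest labels. The $b$ smallest uncounted pairs (or all of them, if fewer remain) are never discarded. By Theorem~\ref{thm:spread} they reach all nodes, except with probability $n^{-10}$. Every node adds their totals to a running sum, and the sinks concerned see that they have been counted. The total time is
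\[
T_1+O\big(\lceil k/b\rceil n^{3/2}\log^3n\big)=O(n^{7/4}b^{-1/2}\log^4n).\qedhere
\]
\end{proof}

\subsection{The Protocols}

Part (ii) below estimates the average by spreading extrema of random variables, an approach used by Mosk-Aoyama and Shah \cite{MS}.

\begin{theorem}\label{thm:consensus}
Consider Metropolis rates on a deterministic sequence of connected graphs with degrees at most $\Delta$. Let $K$ be fixed, and suppose that the nodes know $n$, $\Delta$ and the current time. There are randomized protocols with the following expected convergence times.
\begin{enumerate}
\item[(i)] $O(n\sqrt\Delta\log^3n)$ to $\Cs$, with $O(n\log n)$ bits of memory and per message.
\item[(ii)] $O(n\sqrt\Delta\log^5n)$ to $\Rs$, with $O(\log n)$ bits of memory and $O(1)$ bits per message.
\item[(iii)] $O(n^{7/4}b^{-1/2}\log^5n)$ to $\Cs$, with $O(b\log n)$ bits of memory and per message, for every integer $1\le b\le\lceil\sqrt n\rceil$.
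\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:backup}, it suffices to succeed by the stated time with probability $1-O(n^{-3})$. Write the sum of the inputs as $qn+a$, with integers $q$ and $0\le a<n$.

(i) Each node draws a label. For one phase, the nodes exchange all pairs of label and input that they know. Except with probability $O(n^{-4})$, the labels are distinct and every node then knows all pairs. The $a$ nodes with the smallest labels output $q+1$, and the others output $q$.

(ii) Each node forms a string from a fresh label followed by its input, written with $\lceil\log(K+1)\rceil$ bits. The nodes find the largest string one bit at a time. In phase $j$, a rumor is started by each node whose string agrees with the $j-1$ bits already found and has $j$th bit $1$. A message says only whether the sender has heard the rumor of the current phase. A node takes the $j$th bit to be $1$ exactly when it has heard the rumor by the end of the phase.

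Given that the labels are distinct, the largest string carries the input of a uniformly random node. Repeat the procedure $R=\lceil8K^2\ln n\rceil$ times and keep the sum of the samples. By Hoeffding's inequality, their mean differs from $\bar x$ by less than $1/2$, except with probability $2e^{-R/(2K^2)}\le2n^{-4}$. All nodes output the nearest integer to this mean, rounding ties up. It differs from $\bar x$ by less than $1$, so it is $\lfloor\bar x\rfloor$ or $\lceil\bar x\rceil$. There are $O(\log^2n)$ phases, and the total failure probability is $O(n^{-4}\log n)$.

(iii) The nodes compute $q$ and $a$ by Lemma~\ref{lem:sum}. Each then draws a label, read as an integer. By binary search they find the least threshold that has at least $a$ labels below it. Each comparison is a sum of indicators, computed by a fresh run of Lemma~\ref{lem:sum}. If the labels are distinct, exactly $a$ of them lie below this threshold. Their owners output $q+1$, and the others output $q$. This takes $O(\log n)$ summations and fails with probability $O(n^{-4}\log n)$.
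\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined, up to logarithmic factors, the optimal worst-case convergence time of quantized consensus under local rate rules with unit load, on connected graph sequences fixed in advance. For nodes that know $n$, $\Delta\ge12$ and the time, it is $n\sqrt\Delta$, and hence $n^{3/2}$ when degrees are unrestricted. Metropolis rates attain it.

Several questions remain. For convergence to $\Cs$ with $O(\log n)$ bits per node, our bounds leave a gap between the exponents $3/2$ and $7/4$. We do not know whether the logarithmic factors in Theorem~\ref{thm:spread} are needed. Finally, the lower bound does not cover rates that depend on the states of the nodes or on past graphs, and it does not address the question of \cite{BEO} for fixed graphs.

\end{document}
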